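# Optimal First-Order Complexity for Nonconvex Problems with Smooth Convex Constraints and No Constraint Qualification

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many gradient evaluations are needed, in the worst case over all dimensions, to find an approximately stationary point of a nonconvex function under convex inequality constraints. All gradients are Lipschitz continuous and a feasible starting point is given, but no constraint qualification is assumed. Let $\varepsilon$ be the tolerance for the projected gradient and $\delta$ the tolerance for the constraint violation. For fixed problem constants and small $\varepsilon$, the number is $\Theta(\varepsilon^{-2}+\varepsilon^{-3/2}\delta^{-1/2})$ on domains of bounded diameter and $\Theta(\varepsilon^{-2}+\varepsilon^{-2}\delta^{-1/2})$ on arbitrary closed convex domains. A deterministic method of sequential quadratic programming (SQP) type attains these bounds, and the matching lower bounds hold for all randomized methods that query points of the domain. We also obtain the optimal complexity for the Frank–Wolfe gap in simple bilevel problems with a nonconvex upper level, and its optimal dependence on the margin in Slater's condition.

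## 1. Introduction

We study the problem

$$\min\{f(x)\mid x\in S\}, \tag{NP}$$

where

$$S=\{x\in X\mid c_i(x)\le 0,\ i=1,\dots,m\}. \tag{1}$$

Here $X\subseteq\mathbf R^n$ is a known closed convex set, $f$ may be nonconvex, and the $c_i$ are convex. The gradient of $f$ is $L$-Lipschitz and the gradients of the $c_i$ are $H$-Lipschitz.

The natural measure of stationarity for (NP) is the projected gradient $\nabla_Sf(x)$, which depends on $S$ and not on the functions that describe it. Zhao, Song, and Liu [1] characterized finite termination of feasible sequences, under generalized nondegeneracy or sharpness, by $\nabla_Sf(x_k)\to0$. Because this quantity is hard to compute, they bounded it by the optimal value $\phi(x)$ of an SQP subproblem:

$$\|\nabla_Sf(x)\|\le\beta_1\phi(x)^{1/2},\qquad x\in S. \tag{2}$$

Inequality (2) needs no constraint qualification, since linearizing convex constraints can only enlarge the feasible set. Without a qualification, however, its right side need not be small anywhere on $S$. For $f(x)=x$ and $c_1(x)=x^2$, the only feasible point is optimal and has $\phi>0$. This leaves a basic question. How many linearizations are needed to make the projected gradient small when the constraints may be degenerate?

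Under Slater's condition or the Mangasarian–Fromovitz qualification, convergence and complexity results for KKT points are available [2–4]. Without a qualification, guarantees are often stated for Fritz John points [5, 6]. These do not answer the question, because every feasible point of (NP) is a Fritz John point when Slater's condition fails.

This failure is unavoidable in simple bilevel optimization, where $S$ is the set of minimizers of a convex function. For convex $f$, nearly optimal methods are known [7]. For nonconvex $f$ and compact $X$, Jiang et al. [8] obtain Frank–Wolfe gap $\varepsilon$ and violation $\delta$ in $O(\varepsilon^{-2}+\varepsilon^{-1}\delta^{-1})$ iterations, using linear subproblems. We know of no better bound for this criterion without further assumptions, and of no matching lower bound when $\delta\ll\varepsilon$.

Let $R$ bound the diameter of $X$, and let $\Delta$ bound $f(x_0)-\inf_Xf$ for a given feasible point $x_0$. We count evaluations at points of $X$, and not the work of solving convex subproblems built from them. The dimension is unrestricted. For $\Delta\le LR^2$ and $\varepsilon^2$ at most a small multiple of $L\Delta$, we prove the following results.

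(1) The optimal number of evaluations for projected gradient $\varepsilon$ and violation $\delta$ is

$$\Theta\!\left(\frac{L\Delta}{\varepsilon^2}\left(1+\sqrt{\frac{H\min\{\varepsilon R,\Delta\}}{L\delta}}\right)\right), \tag{3}$$

with absolute constants and no logarithmic factors (Theorem 14). For finite $R$, the same holds for the weaker requirement that the Frank–Wolfe gap be at most $\varepsilon R$.

(2) For simple bilevel problems on a bounded domain, with fixed problem constants, the optimal order is $\varepsilon^{-2}+\varepsilon^{-3/2}\delta^{-1/2}$ (Corollary 16). When $\delta<\varepsilon$, this improves the evaluation count of [8] by the factor $\sqrt{\varepsilon/\delta}$, and no further improvement is possible.

(3) Suppose that $\Delta=LR^2$ and $c_i(x_0)\le-\sigma<0$ for all $i$. For the Frank–Wolfe gap, the square root in (3) is then replaced by $\sqrt{(H/L)\min\{\varepsilon R/\delta,\,LR^2/\sigma\}}$ (Theorem 15). This includes exact feasibility, $\delta=0$.

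Our method uses known components: the method of centers [9], acceleration for minimax problems [10, 11], and accumulated regularization [12]. The exponent $3/2$ comes from applying the method of centers to the relaxed constraints $c_i\le\delta$ with the small weight $\varepsilon R/\delta$. The other regimes use a proximal penalty method in the manner of [4, 13].

The lower bound is the main step. It builds on the chain functions of Carmon et al. [14], the randomization argument of Woodworth and Srebro [15], and the insertion of long paths between the links of a chain, as in [16, 17] for linear constraints. A direct adaptation needs a tolerance so small that no link can be violated, which gives only $\varepsilon^{-1}\delta^{-1/2}$. We construct a new chain that remains nonstationary when many links are violated at once.

Section 2 fixes the problem class and the model of computation. Section 3 gives the method and its error bound. Section 4 proves the lower bound and the main results.

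## 2. Definitions and Notation

We use the Euclidean norm and write $t^+=\max\{t,0\}$ and $c(x)=\max_ic_i(x)$. Constants in $O$ and $\Theta$ are absolute from now on, and $t/0=\infty$ for $t>0$.

**Definition 1.** Let $L,H,\Delta>0$, $R\in(0,\infty]$, and $\sigma\ge0$. The class $\mathcal P(L,H,R,\Delta,\sigma)$ consists of the problems (NP), with any $n$ and $m$ and a starting point $x_0\in X$, such that

(i) $\nabla f$ is $L$-Lipschitz on $X$, and each $c_i$ is convex with $H$-Lipschitz gradient on $X$;

(ii) $\operatorname{diam}X\le R$, $\ f(x_0)-\inf_Xf\le\Delta$, and $c(x_0)\le-\sigma$.

The case $\sigma=0$ imposes no constraint qualification.

**Definition 2.** For $x\in X$, let

$$\begin{aligned}\pi(x)&=\inf\{t\ge0\mid\langle\nabla f(x),x-y\rangle\le t\|x-y\|,\ \forall y\in S\},\\ \operatorname{gap}(x)&=\sup\{\langle\nabla f(x),x-y\rangle\mid y\in S\}.\end{aligned} \tag{4}$$

The point $x$ is *$(\varepsilon,\delta)$-stationary* if $c(x)\le\delta$ and $\pi(x)\le\varepsilon$. For finite $R$, it is *weakly $(\varepsilon,\delta)$-stationary* if $c(x)\le\delta$ and $\operatorname{gap}(x)\le\varepsilon R$.

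The number $\pi(x)$ is the norm of the projection of $-\nabla f(x)$ onto the closed cone generated by $S-x$. Thus $\pi(x)=\|\nabla_Sf(x)\|$ for $x\in S$. The weak notion is that of [8], up to the normalization by $R$. It follows from the first notion because $\operatorname{gap}(x)\le R\pi(x)$.

If $x_k$ is $(\varepsilon_k,\delta_k)$-stationary in either sense and $\varepsilon_k,\delta_k\to0$, then every accumulation point of $\{x_k\}$ is a stationary point of (NP). This follows by passing to the limit in (4) for each fixed $y$.

**Definition 3.** An *objective call* at $x\in X$ returns $f(x)$ and $\nabla f(x)$. A *constraint call* returns all $c_i(x)$ and $\nabla c_i(x)$. A *method* knows $X$, $x_0$, the parameters, and the tolerances. It chooses its calls and its output in $X$ as measurable functions of a random seed and the earlier answers. The *complexity* of a task on a class is the least $N$ such that some method, making at most $N$ calls, succeeds with probability at least $1/2$ on every problem of the class.

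The linearization of the constraints at $w\in X$ is

$$c^w(y)=\max_i\{c_i(w)+\langle\nabla c_i(w),y-w\rangle\}.$$

It satisfies

$$c^w(y)\le c(y)\le c^w(y)+\frac H2\|y-w\|^2,\qquad y\in X. \tag{5}$$

## 3. Upper Bound

### 3.1. Properties of $\Psi_x$

Fix a weight $\rho>0$ and put $M=\rho H$. For $x,y\in X$, define

$$\Psi_x(y)=h_x\big(\langle\nabla f(x),y-x\rangle,\,c(y)\big)+\frac L2\|y-x\|^2. \tag{6}$$

We use two choices of $h_x$, each with a merit function $\Phi$:

$$\begin{aligned}&\text{(a)}\quad h_x(s,t)=\max\{s,\ \rho(t-\delta)\},&&\Phi=f;\\&\text{(b)}\quad h_x(s,t)=s+\rho\,(t^+-c(x)^+),&&\Phi=f+\rho c^+.\end{aligned}$$

Let $\Psi_x^w$ be the function obtained by replacing $c(y)$ with $c^w(y)$ in (6).

**Lemma 4.** *Let $x\in X$, with $c(x)\le\delta$ in case (a). Then $\Psi_x$ and $\Psi_x^w$ are $L$-strongly convex, $\Psi_x(x)=0$, and for $w,y\in X$,*

$$\Phi(y)\le\Phi(x)+\Psi_x(y),\qquad \Psi_x^w(y)\le\Psi_x(y)\le\Psi_x^w(y)+\frac M2\|y-w\|^2. \tag{7}$$

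*In case (a), $\Psi_x(y)\le0$ implies $c(y)\le\delta$.*

*Proof.* The function $h_x$ is convex, and it is nondecreasing and $\rho$-Lipschitz in its second argument. This gives strong convexity and, with (5), the second part of (7). The first part follows from $f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\frac L2\|y-x\|^2$. The remaining claims are immediate from (6). □

The next lemma is the accelerated scheme of [11], applied to models as in [10].

**Lemma 5.** *Let $\Psi$ be a convex function with a minimizer $y^*$ on $X$. Suppose that for every $w\in X$ there is a continuous convex function $\Psi^w$ with $\Psi^w\le\Psi\le\Psi^w+\frac M2\|\cdot-w\|^2$ on $X$. Starting from $z_0=y_0\in X$, with $\theta_j=2/(j+2)$, let*

$$\begin{aligned}w_j&=(1-\theta_j)y_j+\theta_jz_j,\\ z_{j+1}&=\arg\min_{z\in X}\Big\{\Psi^{w_j}(z)+\frac{\theta_jM}2\|z-z_j\|^2\Big\},\\ y_{j+1}&=(1-\theta_j)y_j+\theta_jz_{j+1}.\end{aligned} \tag{8}$$

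*Then, for $N\ge1$,*

$$\Psi(y_N)-\Psi(y^*)\le\frac{2M\|y_0-y^*\|^2}{(N+1)^2}. \tag{9}$$

*If $\Psi$ is $\mu$-strongly convex and $N=\lceil8\sqrt{M/\mu}\rceil$, then*

$$\Psi(y_N)-\Psi(y^*)\le\frac{\Psi(y_0)-\Psi(y^*)}{16},\qquad\|y_N-y^*\|\le\frac{\|y_0-y^*\|}4. \tag{10}$$

*Proof.* Put $e_j=\Psi(y_j)-\Psi(y^*)\ge0$. Since $y_{j+1}-w_j=\theta_j(z_{j+1}-z_j)$, we have

$$\Psi(y_{j+1})\le(1-\theta_j)\Psi(y_j)+\theta_j\Big[\Psi^{w_j}(z_{j+1})+\frac{\theta_jM}2\|z_{j+1}-z_j\|^2\Big].$$

The function minimized in (8) is $\theta_jM$-strongly convex. Comparing its values at $z_{j+1}$ and $y^*$ gives

$$e_{j+1}\le(1-\theta_j)e_j+\frac{\theta_j^2M}2\big(\|z_j-y^*\|^2-\|z_{j+1}-y^*\|^2\big).$$

Divide by $\theta_j^2$ and sum, using $\theta_0=1$ and $(1-\theta_j)/\theta_j^2\le1/\theta_{j-1}^2$. This proves (9).

For the stated $N$, the right side of (9) is at most $\mu\|y_0-y^*\|^2/32$. Now (10) follows from $\Psi(y)-\Psi(y^*)\ge\frac\mu2\|y-y^*\|^2$. □

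We denote the point $y_N$ in (10) by $\mathcal A(\Psi,y_0,\mu)$. For the functions used below, a step of (8) takes one constraint call. Its subproblem is a convex quadratic program when $X$ is polyhedral.

### 3.2. Error Bound and Number of Calls

**Algorithm 6.** Choose case (a) or (b), a weight $\rho>0$, and a length $d>0$. Set $x=x_0$.

*Step 1.* Compute $y=\mathcal A(\Psi_x,x,L)$. If $\Psi_x(y)\le-Ld^2/4$, set $x=y$ and repeat this step.

*Step 2.* Let $J\ge0$ be the least integer with $2^JL\ge M$. Put $v_0=x$ and $\Theta_0=\Psi_x$. For $j=1,\dots,J$, let

$$\Theta_j=\Theta_{j-1}+\frac{2^jL}2\|\cdot-v_{j-1}\|^2,\qquad v_j=\mathcal A(\Theta_j,v_{j-1},2^jL).$$

The model $\Theta_j^w$ is $\Psi_x^w$ plus the same quadratic terms.

*Step 3.* Put $w=v_J$ and return $\bar x=\arg\min_{y\in X}\{\Theta_J^w(y)+\frac M2\|y-w\|^2\}$.

Inequality (13) below plays the role of (2).

**Lemma 7.** *Algorithm 6 makes $O(1+\Delta/(Ld^2))$ objective calls, and $O(1+\sqrt{M/L})$ times as many constraint calls. Let $x$ be the final point of Step 1, and put $\psi(y)=h_x(\langle\nabla f(x),y-x\rangle,c^w(y))$. Then*

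$$-Ld^2\le\Psi_x(\bar x)\le0,\qquad\Phi(\bar x)\le f(x_0), \tag{11}$$

$$\|\bar x-x\|\le2d,\qquad\rho\,(c(\bar x)-c^w(\bar x))\le2Ld^2, \tag{12}$$

$$\psi(y)\ge\psi(\bar x)-12Ld\,\|y-\bar x\|,\qquad\forall y\in X. \tag{13}$$

*Proof.* By Lemma 4, each repetition of Step 1 decreases $\Phi$ by at least $Ld^2/4$, and in case (a) it preserves $c(x)\le\delta$. Since $\Phi(x_0)=f(x_0)$ and $\Phi\ge f$, there are at most $4\Delta/(Ld^2)$ repetitions. Steps 2 and 3 use no further objective calls and

$$1+\sum_{j=1}^J\Big\lceil8\sqrt{M/(2^jL)}\Big\rceil=O\big(1+\sqrt{M/L}\big)$$

constraint calls. This proves the counts.

Let $v_j^*$ minimize $\Theta_j$ on $X$, and put $d_j=\|v_j-v_j^*\|$. The stopping test and (10) give $\min_X\Psi_x>-\frac4{15}Ld^2$. This proves the lower bound in (11), and strong convexity gives $d_0\le d$.

Comparing $\Theta_j(v_j^*)$ with $\Theta_j(v_{j-1}^*)$ shows that $\|v_j^*-v_{j-1}\|\le d_{j-1}$. Hence, by (10),

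$$d_j\le4^{-j}d,\qquad\|v_j-v_{j-1}\|\le\tfrac54\,4^{-(j-1)}d.$$

Step 3 gives

$$\Theta_J(\bar x)\le\Theta_J(y)+\frac M2\big(\|y-w\|^2-\|y-\bar x\|^2\big),\qquad y\in X. \tag{14}$$

Taking $y=v_J^*$ yields $\|\bar x-v_J^*\|\le d_J$, so $\|\bar x-v_J\|\le2d_J$. Backward induction on $j$ now gives

$$\|\bar x-v_j\|\le2\cdot4^{-j}d,\qquad0\le j\le J. \tag{15}$$

The cases $j=0$ and $j=J$, together with (5) and $M\le2^JL$, prove (12).

By (10), $\Theta_j(v_j)\le\Theta_j(v_{j-1})=\Theta_{j-1}(v_{j-1})$. Taking $y=w$ in (14), we obtain

$$\Psi_x(\bar x)\le\Theta_J(\bar x)\le\Theta_J(v_J)\le\Theta_0(v_0)=0.$$

With (7), this completes (11).

Finally, $\bar x$ minimizes on $X$ the sum of $\psi$ and a quadratic whose gradient at $\bar x$ is

$$e=L(\bar x-v_0)+\sum_{j=1}^J2^jL(\bar x-v_{j-1})+M(\bar x-v_J).$$

Thus $\psi(y)-\psi(\bar x)+\langle e,y-\bar x\rangle\ge0$ on $X$. By (15), $\|e\|\le(2+8+2)Ld$, which proves (13). □

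**Theorem 8.** *Let $\delta>0$ and $0<\varepsilon\le LR$. Take $d=\varepsilon/(14L)$ and $\rho=\min\{\varepsilon R,\Delta\}/\delta$. Use case (a) if $\varepsilon R\le\Delta$, and case (b) otherwise. On $\mathcal P(L,H,R,\Delta,0)$, Algorithm 6 returns an $(\varepsilon,\delta)$-stationary point. It makes $O(1+L\Delta/\varepsilon^2)$ objective calls and*

$$O\!\left(\Big(1+\frac{L\Delta}{\varepsilon^2}\Big)\Big(1+\sqrt{\frac{H\min\{\varepsilon R,\Delta\}}{L\delta}}\Big)\right)$$

*constraint calls.*

*Proof.* The counts come from Lemma 7. Since $\|\nabla f(\bar x)-\nabla f(x)\|\le2Ld$, it suffices to prove $c(\bar x)\le\delta$ and

$$\langle\nabla f(x),\bar x-y\rangle\le12Ld\,\|\bar x-y\|,\qquad\forall y\in S. \tag{16}$$

*Case (a).* Lemma 4 and (11) give $c(\bar x)\le\delta$. By (11) and (12),

$$\psi(\bar x)\ge\Psi_x(\bar x)-\frac L2\|\bar x-x\|^2-2Ld^2\ge-5Ld^2.$$

Let $y\in S$. By (13), $d\le R/14$, and $c^w(y)\le0$, we have

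$$\psi(y)\ge-5Ld^2-12LdR>-14LdR=-\rho\delta\ge\rho\,(c^w(y)-\delta).$$

The maximum defining $\psi(y)$ is therefore attained by its first term, so $\psi(y)=\langle\nabla f(x),y-x\rangle$. Since $\psi(\bar x)\ge\langle\nabla f(x),\bar x-x\rangle$, inequality (13) gives (16).

*Case (b).* By (11), $\rho c(\bar x)^+\le\Delta$, so $c(\bar x)\le\delta$. Inequality (13) reads

$$\langle\nabla f(x),\bar x-y\rangle\le12Ld\,\|\bar x-y\|+\rho\big(c^w(y)^+-c^w(\bar x)^+\big),\qquad y\in X. \tag{17}$$

For $y\in S$ we have $c^w(y)^+=0$, and (16) follows. □

**Theorem 9.** *Let $\sigma>0$, $R<\infty$, and $0<\varepsilon\le LR$. On $\mathcal P(L,H,R,\Delta,\sigma)$, a point $\hat x\in S$ with $\operatorname{gap}(\hat x)\le\varepsilon R$ can be found with*

$$O\!\left(\Big(1+\frac{L\Delta}{\varepsilon^2}\Big)\Big(1+\sqrt{\frac{H(\Delta+LR^2)}{L\sigma}}\Big)\right)$$

*calls.*

*Proof.* Run case (b) with $d=\varepsilon/(28L)$ and $\rho=2(\Delta+LR^2)/\sigma$. By (12), inequality (17) remains true with $\nabla f(\bar x)$ and $14$ in place of $\nabla f(x)$ and $12$. We use it in this form. Smoothness gives

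$$\langle\nabla f(\bar x),x_0-\bar x\rangle\le\Delta+\tfrac12LR^2. \tag{18}$$

Suppose that $c^w(\bar x)>0$. For small $t>0$, the point $y=\bar x+t(x_0-\bar x)$ satisfies $c^w(y)^+\le c^w(\bar x)-t\sigma$. Then (17) and (18) give

$$\rho\sigma\le\Delta+\tfrac12LR^2+14LdR\le\Delta+LR^2,$$

contrary to the choice of $\rho$. Hence $c^w(\bar x)\le0$, and (12) gives $\rho c(\bar x)^+\le2Ld^2$.

Now put $t=c(\bar x)^+/(\sigma+c(\bar x)^+)$ and $\hat x=\bar x+t(x_0-\bar x)$. Then $\hat x\in S$ by convexity, and $t\le Ld^2/(\Delta+LR^2)$. For $y\in S$,

$$\begin{aligned}\langle\nabla f(\hat x),\hat x-y\rangle&\le\langle\nabla f(\bar x),\bar x-y\rangle+t\langle\nabla f(\bar x),x_0-\bar x\rangle+tLR^2\\&\le14LdR+\tfrac32Ld^2\le\varepsilon R.\end{aligned}$$

The count follows from Lemma 7. □

## 4. Lower Bound

### 4.1. Properties of $F$ and $G$

Let $T,\kappa\ge1$ be integers and let $D=3\kappa T$. Split $z\in\mathbf R^D$ into $T$ consecutive blocks $(z_{k,1},\dots,z_{k,3\kappa})$. Define the linear forms

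$$b_k=\frac1{\sqrt\kappa}\sum_{j=1}^{\kappa}z_{k,j},\qquad a_k=\frac1{\sqrt\kappa}\sum_{j=2\kappa+1}^{3\kappa}z_{k,j},\qquad u_k=b_k-a_k.$$

The forms $a_1,b_1,\dots,a_T,b_T$ are orthonormal. Let $E_k$ have entries $\kappa^{-1/2}$ in block $k$ and zeros elsewhere. Then $a_k(E_k)=b_k(E_k)=1$ and $\|E_k\|=\sqrt3$.

For $\tau>0$, the constraint will be built from

$$G(z)=\sum_{k=1}^T\sum_{j=1}^{3\kappa-1}\big[(|z_{k,j+1}-z_{k,j}|-2\tau)^+\big]^2. \tag{19}$$

This function is convex and nonnegative, vanishes at $0$, and has an $8$-Lipschitz gradient. It is unchanged by adding multiples of the $E_k$.

We also allow $\kappa=0$. In that case $D=T$, each block is a single coordinate, $a_k=b_k=z_k$, $E_k$ is the $k$th unit vector, and $G=0$.

To define the objective, fix a nondecreasing $C^\infty$ function $s$ with $s=0$ on $(-\infty,0]$, $s=1$ on $[1,\infty)$, and $s'\le2$. Put

$$\begin{aligned}A(t)&=\int_0^t(1-s(\xi-7))\,d\xi,&\gamma(t)&=s\Big(\frac{t-3}4\Big),\\ \omega(t)&=\int_{-\infty}^ts(2-|\xi|)\,d\xi,&\beta(t)&=1-s(t-1),\end{aligned}$$

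and

$$F(z)=\sum_{k=1}^T\big[-A(a_k)-u_k+\gamma(a_k)\sin u_k\big]+\sum_{k=2}^T\beta(a_{k-1})\,\omega(b_k). \tag{20}$$

While $a_k\le3$, the $k$th bracket is exactly $-b_k$. Its slope does not flatten however far $b_k$ moves, and it reveals nothing about the form $a_k$. A method can learn that form only by crossing the middle third of the block with constraint calls. The second sum hides the next block until then. Once $a_k\ge7$, the sine term removes the slope in $u_k$ at $u_k=0$, so that small violations in completed blocks have only a second-order effect on the gap.

**Lemma 10.** *On the open set where $|a_i|<1$ for all $i\ge k$ and $|b_i|<1$ for all $i>k$, the value of $F$ depends only on the first $k-1$ blocks and on $b_k$.*

*Proof.* On this set the $i$th bracket in (20) equals $-b_i$ for $i\ge k$. For $i>k$ we have $\beta(a_{i-1})\omega(b_i)=\omega(0)+b_i$, so the terms in $b_i$ cancel. □

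Regard $F$ as a function of the variables $a_k$ and $u_k$, with $b_k=a_k+u_k$. Its partial derivatives with respect to $a_k$ and $u_k$ are, respectively,

$$\begin{aligned}p_k&=-A'(a_k)+\gamma'(a_k)\sin u_k+\beta(a_{k-1})\omega'(b_k)+\beta'(a_k)\omega(b_{k+1}),\\ q_k&=-1+\gamma(a_k)\cos u_k+\beta(a_{k-1})\omega'(b_k).\end{aligned} \tag{21}$$

Terms involving $a_0$ or $b_{T+1}$ are omitted. Thus

$$\langle\nabla F(z),y\rangle=\sum_{k=1}^T\big(p_k\,a_k(y)+q_k\,u_k(y)\big). \tag{22}$$

**Lemma 11.** *At every $z$ and for every $k$,*

$$a_kp_k\ge-(8+|u_k|)\,|p_k|,\qquad|u_kq_k|\le2|p_k|+2u_k^2. \tag{23}$$

*If $a_T\le3$, then $\|p\|\ge1$.*

*Proof.* We have $0\le\omega'\le1$, $\omega\ge0$, $\beta'\le0$, $0\le\gamma'\le\frac12$, and $|q_k|\le2$. There are four cases.

*Case 1: $a_k\le3$.* Here $A'(a_k)=1$ and $\gamma(a_k)=\gamma'(a_k)=0$. Hence $-1\le q_k\le0$ and $p_k\le q_k$. It follows that $a_kp_k\ge-3|p_k|$ and $|u_kq_k|\le\frac12(q_k^2+u_k^2)\le\frac12(|p_k|+u_k^2)$.

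*Case 2: $a_k>3$ and $|b_k|<2$.* Then $0<a_k\le2+|u_k|$, which gives the first inequality. Also $|u_k|>1$, so $|u_kq_k|\le2u_k^2$.

*Case 3: $3<a_k\le7$ and $|b_k|\ge2$.* Here $\omega'(b_k)=\beta'(a_k)=0$, so $p_k=-1+\gamma'(a_k)\sin u_k\le-\frac12$. Thus $a_kp_k\ge-7|p_k|$ and $|u_kq_k|\le1+u_k^2\le2|p_k|+u_k^2$.

*Case 4: $a_k>7$ and $|b_k|\ge2$.* Here $p_k=-A'(a_k)$, which vanishes for $a_k\ge8$. Also $q_k=\cos u_k-1$. Thus $a_kp_k\ge-8|p_k|$ and $|u_kq_k|\le u_k^2$.

For the last assertion, take the least $k$ with $a_k\le3$. The term $\beta(a_{k-1})\omega'(b_k)$ is zero or absent, so Case 1 gives $p_k\le q_k=-1$. □

To bound the objective from below, let

$$\chi(t)=\int_0^ts(\xi+12)\,d\xi,\qquad\widetilde F=T\chi(F/T).$$

Then $\widetilde F=F$ wherever $F\ge-11T$. Also $\widetilde F\ge-12T$ and $\widetilde F(0)\le4T$.

Each summand of (20) has bounded first and second derivatives, and each form $a_k$ or $b_k$ occurs in at most two summands. Hence $\|\nabla F\|=O(\sqrt T)$ and $\|\nabla^2F\|=O(1)$. Since $\nabla^2\widetilde F=\chi'\nabla^2F+\chi''\nabla F\nabla F^{\mathsf T}/T$, there is an absolute constant $\ell\ge1$ such that

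$$\|\nabla\widetilde F\|\le\ell\sqrt T,\qquad\|\nabla^2\widetilde F\|\le\ell,\qquad\widetilde F(0)-\inf\widetilde F\le16T. \tag{24}$$

The next lemma provides a feasible comparison point with a large gap. The parameter $K$ measures how many blocks may be violated.

**Lemma 12.** *Let $\theta\in[0,1]$ and $\Lambda,K>0$ satisfy*

$$\sqrt T\le\frac\Lambda{300},\qquad K\le T,\qquad(1-\theta)K\le\frac\Lambda{20},\qquad72T\kappa^3\tau^2\le\frac K2. \tag{25}$$

*If $a_T(z)\le3$ and $12\kappa^2G(z)\le K$, then there is $y\in\mathbf R^D$ with*

$$\|y\|\le\Lambda,\qquad G(y)\le\theta G(z),\qquad\langle\nabla\widetilde F(z),z-y\rangle>\frac\Lambda8. \tag{26}$$

*Proof.* Let $V_k=\sum_j|z_{k,j+1}-z_{k,j}|$, and let $G_k$ be the contribution of block $k$ to $G(z)$. The Cauchy–Schwarz inequality gives $V_k\le\sqrt{3\kappa G_k}+6\kappa\tau$. Therefore

$$\kappa\sum_kV_k^2\le6\kappa^2G(z)+72T\kappa^3\tau^2\le K.$$

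Put $z^\circ=z-\sum_ka_kE_k$. Its $k$th block is that of $z$ minus the mean of the last third, so its entries are at most $V_k$ in absolute value. Similarly $|u_k|\le\sqrt\kappa\,V_k$. Hence

$$\|u\|^2\le K,\qquad\|z^\circ\|^2\le3K. \tag{27}$$

For $\kappa=0$, both vectors vanish and (27) is trivial. It follows that $F(z)\ge-9T-\sqrt T\|u\|\ge-10T$, so $\widetilde F=F$ near $z$.

By Lemma 11, $\|p\|\ge1$. Define

$$y=\theta z^\circ-\frac\Lambda{2\sqrt3}\sum_k\frac{p_k}{\|p\|}E_k.$$

Then $\|y\|\le\sqrt{3T}+\Lambda/2\le\Lambda$. By the invariance and convexity of $G$, we have $G(y)=G(\theta z)\le\theta G(z)$.

Since $a_k(z^\circ)=0$ and $u_k(z^\circ)=u_k$, relations (22), (23), (25), and (27) give

$$\begin{aligned}\langle\nabla F(z),z-y\rangle&=\frac\Lambda{2\sqrt3}\|p\|+\sum_ka_kp_k+(1-\theta)\sum_ku_kq_k\\&\ge\Big(\frac\Lambda{2\sqrt3}-11\sqrt T\Big)\|p\|-2(1-\theta)K\\&\ge\frac\Lambda4-\frac\Lambda{10}>\frac\Lambda8.\end{aligned}$$

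□

### 4.2. Randomized Methods

**Theorem 13.** *There is an absolute constant $C_0\ge1$ with the following property. Let $R<\infty$, $\Delta\le LR^2$, and $\sigma,\delta\ge0$ with $\sigma+\delta>0$. Let $\varepsilon>0$ satisfy $C_0\varepsilon^2\le L\Delta$. Put*

$$T_0=\frac{L\Delta}{C_0\varepsilon^2},\qquad\kappa_0=\frac1{C_0}\sqrt{\frac HL\min\Big\{\frac{\varepsilon R}\delta,\frac\Delta{\sigma+\delta}\Big\}}.$$

*For every integer $Q$ and every method making at most $Q$ calls, there is a problem in $\mathcal P(L,H,R,\Delta,\sigma)$, with $m=1$ and $X$ a ball, on which the following holds with probability at least $9/10$. Either the output is not weakly $(\varepsilon,\delta)$-stationary, or the method makes at least $T_0$ objective calls and at least $T_0\lfloor\kappa_0\rfloor$ constraint calls.*

*Proof.* *Step 1: the problems.* Set

$$r=\frac{16\ell\varepsilon}L,\qquad\Lambda=\frac R{2r},\qquad\theta=\frac\sigma{\sigma+\delta},\qquad T=\Big\lfloor\frac\Delta{600^2Lr^2}\Big\rfloor,$$

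$$K=\min\Big\{T,\frac\Lambda{20(1-\theta)}\Big\},\qquad\kappa=\left\lfloor\sqrt{\frac{KHr^2}{96(\sigma+\delta)}}\right\rfloor.$$

If $C_0$ is large enough, then $T\ge T_0\ge1$ and $Tr^2\ge\Delta/(2\cdot600^2L)$. Since $\Lambda r^2=8\ell\varepsilon R/L$, we also have $\kappa\ge\lfloor\kappa_0\rfloor$. Choose $0<\tau<(1+\kappa)^{-1/2}$ small enough for the last condition in (25). The other conditions hold by the definitions and $\Delta\le LR^2$.

Let $X$ be the ball of radius $R/2$ about $x_0=0$ in $\mathbf R^n$. For an $n\times D$ matrix $U$ with orthonormal columns, write $z=U^{\mathsf T}x/r$ and define

$$f(x)=\frac{Lr^2}\ell\widetilde F(z),\qquad c(x)=\frac{Hr^2}8G(z)-\sigma. \tag{28}$$

By (24) and the properties of $G$, this problem belongs to $\mathcal P(L,H,R,\Delta,\sigma)$.

Suppose that $c(x)\le\delta$ and $a_T(z)\le3$. Then $12\kappa^2G(z)\le K$, so Lemma 12 gives a point $y$. We have $rUy\in X$ and $c(rUy)\le\theta(\sigma+\delta)-\sigma=0$. Hence $rUy\in S$, and

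$$\operatorname{gap}(x)>\frac{Lr^2}\ell\cdot\frac\Lambda8=\varepsilon R.$$

Thus every weakly $(\varepsilon,\delta)$-stationary point has $a_T>3$.

*Step 2: the information in one call.* Number the coordinates of $z$ from $1$ to $D$, and let $\Pi_j$ set all coordinates after the $j$th to zero. We keep a counter $j$, initially $0$, which each call changes to $j'\ge j$. For $\kappa\ge1$ the rules are as follows.

- A constraint call gives $j'=j$ if $j$ is a multiple of $3\kappa$, and $j'=j+1$ otherwise.
- If $j\le D-\kappa$, an objective call gives $j'=\max\{j,(3k-2)\kappa\}$, where $k\ge1$ is the least index with $j\le(3k-1)\kappa$. If $j>D-\kappa$, it gives $j'=D$.

For $\kappa=0$, a constraint call gives $j'=j$ and an objective call gives $j'=\min\{j+1,D\}$.

Consider the open set where

$$|z_i|<\tau\quad\text{for all }i>j. \tag{29}$$

On this set, $G(z)=G(\Pi_{j'}z)$ with the value of $j'$ for a constraint call, by (19). Likewise $\widetilde F(z)=\widetilde F(\Pi_{j'}z)$ with the value of $j'$ for an objective call, by Lemma 10 and the choice of $\tau$.

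The counter enters a new block only through an objective call, and it enters at most one block per call. It crosses the middle third of a block only through constraint calls, one coordinate per call. Therefore, if there are fewer than $T$ objective calls or fewer than $T\kappa$ constraint calls, the counter reaches none of the coordinates in $a_T$. In that event, (29) implies $|a_T|<1$.

*Step 3: a random rotation.* Choose $U$ uniformly among the matrices with orthonormal columns, and fix the seed of the method. Consider a modified run in which each call is answered from (28) with $z$ replaced by $\Pi_{j'}z$. Count the output as one more query point.

The counter never decreases. Hence the first $j$ columns of $U$ determine whether the counter equals $j$ just before the $t$th query, and if so they determine the query point. Given these columns, each later column is uniform on a unit sphere in a subspace of dimension $n-j$. So for $i>j$, the conditional second moment of $z_i$ at that query is at most $\Lambda^2/(n-D)$.

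By Markov's inequality and a union bound, (29) holds at every query of the modified run except with probability at most

$$\frac{(Q+1)D\Lambda^2}{\tau^2(n-D)}.$$

Choose $n$ so that this is at most $1/10$. When (29) holds at every query, Step 2 shows that the modified answers are the true answers, so the two runs coincide. Steps 1 and 2 then give the asserted alternative. Averaging over the seed and $U$ yields a fixed $U$ for which the alternative has probability at least $9/10$. □

Since $Q$ is arbitrary, additional objective calls cannot replace constraint calls, and additional constraint calls cannot replace objective calls.

### 4.3. Optimal Complexity

**Theorem 14.** *Let $\varepsilon,\delta>0$, $R\in(0,\infty]$, $\Delta\le LR^2$, and $C_0\varepsilon^2\le L\Delta$. The complexity of finding an $(\varepsilon,\delta)$-stationary point on $\mathcal P(L,H,R,\Delta,0)$ is*

$$\Theta\!\left(\frac{L\Delta}{\varepsilon^2}\left(1+\sqrt{\frac{H\min\{\varepsilon R,\Delta\}}{L\delta}}\right)\right).$$

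*For $R<\infty$, the complexity of finding a weakly $(\varepsilon,\delta)$-stationary point has the same order.*

*Proof.* The assumptions imply $\varepsilon\le LR$, so Theorem 8 gives the upper bound for both notions. For finite $R$, Theorem 13 gives the lower bound for both, because $T_0+T_0\lfloor\kappa_0\rfloor\ge T_0(1+\kappa_0)/2$. For $R=\infty$, apply that lower bound with a finite diameter $R'\ge\max\{\Delta/\varepsilon,\sqrt{\Delta/L}\}$. □

**Theorem 15.** *Let $\sigma>0$, $\delta\ge0$, $R<\infty$, and $0<\varepsilon\le LR/\sqrt{C_0}$. The complexity of finding a weakly $(\varepsilon,\delta)$-stationary point on $\mathcal P(L,H,R,LR^2,\sigma)$ is*

$$\Theta\!\left(\frac{L^2R^2}{\varepsilon^2}\left(1+\sqrt{\frac HL\min\Big\{\frac{\varepsilon R}\delta,\frac{LR^2}\sigma\Big\}}\right)\right).$$

*Proof.* For the upper bound, use Theorem 8 if $\varepsilon R/\delta\le LR^2/\sigma$, and Theorem 9 otherwise. For the lower bound, use Theorem 13 and

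$$\frac{LR^2}{\sigma+\delta}\ge\frac12\min\Big\{\frac{LR^2}\sigma,\frac{\varepsilon R}\delta\Big\},$$

which holds because $\varepsilon\le LR$. □

Thus a strictly feasible starting point can reduce the order of the complexity only if its margin exceeds $\delta LR/\varepsilon$.

**Corollary 16.** *Consider the simple bilevel problems with $S=\arg\min_Xg$, where $\operatorname{diam}X\le R<\infty$, $g$ is convex with $H$-Lipschitz gradient, $\nabla f$ is $L$-Lipschitz, and $\max_Xf-\min_Xf\le LR^2$. Neither a point of $S$ nor $\min_Xg$ need be given. For $\delta>0$ and $0<\varepsilon\le LR/\sqrt{C_0}$, the complexity of finding $x\in X$ with $g(x)-\min_Xg\le\delta$ and $\operatorname{gap}(x)\le\varepsilon R$ is*

$$\Theta\!\left(\Big(\frac{LR}\varepsilon\Big)^2+\Big(\frac{LR}\varepsilon\Big)^{3/2}\Big(\frac{HR^2}\delta\Big)^{1/2}\right).$$

*Proof.* By (9), $\lceil2R\sqrt{H/\delta}\rceil$ calls give a point $x_0$ with $g(x_0)\le\min_Xg+\delta/2$. Apply Theorem 8 to $c=g-g(x_0)$, with tolerance $\delta/2$ and $\Delta=LR^2$. The feasible set of this problem contains $S$, so its output meets both requirements.

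For the lower bound, take (28) with $\sigma=0$, $\Delta=LR^2$, and $g=c$. Then $\min_Xg=0$. By (24) and (25), $\max_Xf-\min_Xf\le Lr\sqrt T\,R\le LR^2$. Theorem 13 therefore applies to this class. □

**Corollary 17.** *Let $\varepsilon>0$, $\Delta\le LR^2$, and $C_0\varepsilon^2\le L\Delta$. The complexity of finding a feasible point with $\|\nabla_Sf(x)\|\le\varepsilon$ on $\mathcal P(L,H,R,\Delta,0)$ is infinite.*

*Proof.* Such a point is $(\varepsilon,\delta)$-stationary for every $\delta>0$. Let $\delta\to0$ in Theorem 14. □

Without a constraint qualification, the feasible sequences with vanishing projected gradient considered in [1] therefore cannot be generated from linearizations at any dimension-free rate. A positive tolerance $\delta$ is necessary, and Theorem 14 gives its cost.

*Remark.* The lower bounds also apply to approximate KKT points. Suppose that $\lambda\ge0$, that $v$ is normal to $X$ at $x$, and that

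$$\Big\|\nabla f(x)+\sum_i\lambda_i\nabla c_i(x)+v\Big\|\le\varepsilon,\qquad\sum_i\lambda_ic_i(x)\ge-\varepsilon R.$$

Convexity of the $c_i$ then gives $\operatorname{gap}(x)\le2\varepsilon R$, however large the multipliers are.
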